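# SPECIFICATION TESTS FOR TWO-STAGE CONDITIONAL MAXIMUM LIKELIHOOD WHEN THE RANK CONDITION FAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Specification tests based on two-stage conditional maximum likelihood have a covariance matrix that loses rank where the estimator becomes efficient, for example under exogeneity. We study how far their chi-square theory extends to such points. The data are i.i.d., and the model is smooth and correctly specified, with nonsingular information and moments of all orders.

The gradient statistic, computed with expected or outer-product information, keeps the chi-square limit that it has at regular points, provided a certain determinant vanishes only to finite order. The convergence is uniform on compact sets under a kurtosis bound. Both conditions hold if the moments are analytic on a connected parameter space.

Three constructions limit further improvement. Without the finite-order condition, a statistic with one nominal degree of freedom can converge to $\chi^2_q$ for any $q\ge2$. The plug-in Hausman statistic for the first-stage parameters agrees with the gradient statistic when a condition number is $o_p(n)$, and this cannot be weakened to $O_p(n)$. Finally, in the overidentified simultaneous probit model with an intercept, normal exogenous variables and no endogeneity, the plug-in Hausman test on the structural coefficient rejects the true model with probability tending to one.

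## 1. INTRODUCTION

Tests of the kind introduced by Hausman (1978) and White (1982) compare an efficient estimator with an inefficient one, or evaluate the gradient of the log-likelihood at the inefficient one. Factorizations of the likelihood are a natural source of such pairs (Ruud (1984)). Vuong (1984) studies the two-stage conditional maximum likelihood (2SCML) estimator, which maximizes the two factors in turn. He characterizes when it is efficient for all or some parameters, and he uses it to build specification tests.

These two parts of the theory interfere with each other. The covariance matrix of a Hausman test is the efficiency loss, so it drops in rank where the estimator becomes efficient. With generated regressors this happens when their coefficients are zero (Pagan (1984)). In the simultaneous probit model of Rivers and Vuong (1988) it happens under exogeneity. At such a point the estimated covariance matrix has larger rank than its limit. The rank condition that justifies generalized inverses (Andrews (1987), Vuong (1987)) therefore fails.

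Earlier work on related singularities suggests trouble. Wald statistics can have nonstandard limits (Drton and Xiao (2016)) or diverge (Dufour, Renault and Zinde-Walsh (2013)). One remedy discards small eigenvalues (Lütkepohl and Burda (1997)), but it needs a threshold and leaves nothing to test when the limit matrix is zero. Andrews and Guggenberger (2019) allow arbitrary singularity for moments evaluated at a hypothesized parameter value. In our problem, the directions being tested are selected by the estimation error.

We show that the gradient test needs neither the rank condition nor any regularization, as long as the rank is lost to finite order. Its degrees of freedom then exceed the rank of the limiting covariance matrix, which may be zero. The same theorem covers the moment tests of Newey (1985) and Tauchen (1985). We then show by examples that the finite-order condition cannot be dropped, and that the result does not extend to tests based on differences of estimators.

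The last step of the main proof conditions on the estimator. This idea is due to Tukey (1949) and Milliken and Graybill (1970) for the normal linear model. Kleibergen (2005) uses an asymptotic form of it, which requires a nondegeneracy condition (Andrews and Guggenberger (2017)). The new step here is a reduction of degeneracies of any finite order, along any sequence of parameter values, to a polynomial Gaussian process. Our first counterexample shows that asymptotic independence alone is not enough.

Section 2 gives the assumptions. Section 3 treats gradient tests, and Section 4 the finite-order condition. Section 5 considers Hausman tests, and Section 6 the simultaneous probit model. Section 7 concludes. Proofs are in the Appendix.

## 2. NOTATION AND ASSUMPTIONS

The observations $X_t=(Y_t,Z_t)$, $t=1,\dots,n$, are i.i.d. The law of the exogenous vector $Z$ is fixed and need not be known. Given $Z$, the vector $Y=(Y_1,Y_2)$ has density
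$$f(x;\theta)=f_1(x;\theta_1)\,f_2(x;\theta_1,\theta_2),\qquad \theta\in\Theta,$$
with respect to a $\sigma$-finite measure, where $\Theta\subset\mathbb R^k$ is open. One factor is the conditional density of $Y_1$ given $(Y_2,Z)$, and the other is the density of $Y_2$ given $Z$, in either order. Let $\mu$ be the product of the dominating measure and the law of $Z$.

The 2SCML estimator $\hat\theta$ maximizes $\sum\log f_1$ over $\theta_1$, and then $\sum\log f_2(X_t;\hat\theta_1,\theta_2)$ over $\theta_2$. The maximum likelihood estimator is $\tilde\theta$. Let $J$ and $B$ be the information matrices of $f_1$ and $f_2$, and put
$$F=B_{11}-B_{12}B_{22}^{-1}B_{21}.$$
The asymptotic covariance matrices of $\hat\theta_1$ and $\hat\theta_2$ exceed those of $\tilde\theta_1$ and $\tilde\theta_2$ by
$$V_1=J^{-1}-(J+F)^{-1},\qquad V_2=B_{22}^{-1}B_{21}V_1B_{12}B_{22}^{-1}. \tag{2.1}$$
Thus $\hat\theta$ is efficient exactly where $F=0$.

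Let $s=\partial\log f/\partial\theta$. Let $m(x,\theta)$ be a vector of moment functions with $E_\theta m(X,\theta)=0$, and put
$$u=(s',m')',\qquad W(\theta)=E_\theta uu',\qquad r=\max_\theta\operatorname{rank}W(\theta).$$
We suppose $r>k$, since otherwise there is nothing to test. The *gradient test* corresponds to
$$m=\partial\log f_2/\partial\theta_1. \tag{2.2}$$

**ASSUMPTION A1:** (a) The densities are positive. They and $m$ are infinitely differentiable in $\theta$. The matrices $J$ and $B_{22}$ are nonsingular.¹ (b) For every compact subset of $\Theta$ and every integer $L$, $\int M_L^L\,\bar f\,d\mu<\infty$. Here $\bar f(x)$ is the supremum of $f(x;\theta)$ over the subset, and $M_L(x)\ge1$ bounds $u$ and its $\theta$-derivatives of order at most $L$ there.

Call a function *flat* at $\theta^0$ if it is $O(|\theta-\theta^0|^L)$ for every $L$. Let $\Pi(\theta)$ be the product of the $r$ largest eigenvalues of $W(\theta)$. It equals the sum of the principal minors of order $r$, and so it is smooth.

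**ASSUMPTION A2 (Finite Order):** $\Pi$ is flat at no point of $\Theta$.

The classical theory covers the points where $\Pi>0$. Assumption A2 allows zeros of any finite order.

**ASSUMPTION A3 (Kurtosis):** On every compact subset of $\Theta$ there is a constant $c$ such that $E_\theta(a'u)^4\le c\,[E_\theta(a'u)^2]^2$ for all vectors $a$.

The true parameter may be a sequence $\theta_n\to\theta^0\in\Theta$. Write $\bar u$, $\bar s$ and $\bar m$ for sample means. The test is evaluated at an estimator $\check\theta$.

**ASSUMPTION A4:** $\check\theta\to\theta^0$ in probability. With probability tending to one, $\Psi\bar u(\check\theta)=0$, where $\Psi$ is a fixed matrix with $k$ rows and $\Psi E_{\theta^0}us'$ is nonsingular.

Given consistency, $\tilde\theta$ satisfies A4 for every $m$, and $\hat\theta$ satisfies it for (2.2).

We estimate $W$ in either of two ways:
$$\hat W=\frac1n\sum_t u(X_t,\check\theta)u(X_t,\check\theta)'\qquad\text{or}\qquad \hat W=\frac1n\sum_tE_{\check\theta}[uu'\mid Z_t].$$
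These are the *outer-product* and *expected* forms. Let $\hat I$ be the upper left $k\times k$ block of $\hat W$, and let $+$ denote the Moore–Penrose inverse. The statistic, written in the $C(\alpha)$ form of Neyman (1959), is
$$S_n=n\,\bar u(\check\theta)'\hat W^{+}\bar u(\check\theta)-n\,\bar s(\check\theta)'\hat I^{-1}\bar s(\check\theta). \tag{2.3}$$
It is referred to the chi-square law with $\operatorname{rank}\hat W-k$ degrees of freedom. No nonzero eigenvalue is discarded. For (2.2) and $\check\theta=\hat\theta$ we write $G_n$ for $S_n$.²

**LEMMA 1:** Given Assumption A1, let $m$ be as in (2.2).

(a) The largest rank of $F$ is $r-k$. Assumption A2 holds if and only if the product of the $r-k$ largest eigenvalues of $F$ is nowhere flat.

(b) Use the expected form at a solution $\hat\theta$ of the two-stage equations, and put $g=\bar m(\hat\theta)$. If $\hat J$ and $\hat B_{22}$ are nonsingular and $\bar u$ is in the range of $\hat W$, then $g$ is in the range of $\hat F$ and
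$$G_n=n\,g'[\hat F^+-(\hat J+\hat F)^{-1}]g=n\,g'(\hat F+\hat F\hat J^{-1}\hat F)^+g. \tag{2.4}$$

## 3. ASYMPTOTIC PROPERTIES OF GRADIENT TESTS

**THEOREM 1 (Tests Without a Rank Condition):** Given Assumptions A1, A2 and A4, suppose either that $\theta_n-\theta^0=O(n^{-1/2})$ or that A3 holds. Then, for both forms of $\hat W$:

(a) with probability tending to one, $\hat W$ has rank $r$ and its range contains $\bar u(\check\theta)$;

(b) $S_n\xrightarrow{D}\chi^2_{r-k}$, whatever the rank of $W(\theta^0)$.

Consequently, if A1–A3 hold and A4 holds along every convergent sequence, the rejection probability tends to the nominal level uniformly on compact subsets of $\Theta$.

By (a), the choice of generalized inverse is immaterial. Where $F(\theta^0)=0$, both $\sqrt n\,g$ and its estimated covariance matrix tend to zero, yet the quadratic form (2.4) has its usual limit.

The next lemma gives conditions that are easier to check.

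**LEMMA 2:** Given Assumption A1:

(a) If $\Theta$ is connected and the second and fourth moments of $u$ are real-analytic in $\theta$, then A2 and A3 hold.

(b) Suppose $u(x,\theta)=P(\theta)\phi(x,\theta)$ for some matrix $P(\theta)$, where $E_\theta\phi\phi'$ is continuous and nonsingular and $E_\theta|\phi|^4$ is locally bounded. Then A3 holds. In particular, it holds on every finite sample space.

The form of A4 matters. At regular points any $\sqrt n$-consistent estimator may be used in (2.3), but this is false at singular points. Take
$$X\sim N((a_1,a_2,0,0)',I_4),\qquad m=a_1X_3+a_2X_4,$$
and estimate $(a_1,a_2)$ by $(\bar X_1+c\bar X_3,\ \bar X_2+c\bar X_4)$. In expected form, $S_n$ is the squared length of the projection of $\sqrt n(\bar X_3,\bar X_4)$ on the estimate. At the origin its law does not depend on $n$, and it tends to $\chi^2_2$ as $c\to\infty$. The nominal law is $\chi^2_1$.

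## 4. THE FINITE-ORDER CONDITION

Theorem 1 does not extend to all smooth models.

**THEOREM 2 (Failure at a Flat Point):** For every integer $q\ge2$ there is a two-stage model on a finite sample space, with scalar $\theta_1$ and $\theta_2$, that has the following properties.

(a) A1 and A3 hold, and $F(\theta)>0$ if and only if $\theta_1\ne0$.

(b) At every true value with $\theta_1=0$, the estimator $\hat\theta$ satisfies A4, and $\operatorname{rank}\hat W-k=1$ with probability tending to one. Nevertheless $G_n\xrightarrow{D}\chi^2_q$ for both forms of $\hat W$.

For $q=10$, a nominal five percent test rejects the true model with limiting probability above $0.95$. In the construction, the exact value of $\hat\theta_2$ reveals the cell frequencies, although $\hat\theta_2$ is asymptotically independent of the residuals. A flat perturbation of the model can then point the test along the observed residual.

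## 5. HAUSMAN TESTS

The Hausman statistic for the first-stage parameters is
$$H_n=n(\tilde\theta_1-\hat\theta_1)'\hat V_1^+(\tilde\theta_1-\hat\theta_1),$$
where $\hat V_1$ is obtained from (2.1) and the expected form at $\hat\theta$. At regular points $H_n-G_n=o_p(1)$. Let $\kappa_n$ be the ratio of the largest to the smallest nonzero eigenvalue of $\hat F$.

**THEOREM 3 (Limits of the Equivalence):**

(a) Given the assumptions of Theorem 1 for (2.2), with A4 holding for both $\hat\theta$ and $\tilde\theta$,
$$\big|H_n^{1/2}-G_n^{1/2}\big|\le(\kappa_n/n)^{1/2}\,O_p(1).$$
Hence $H_n\xrightarrow{D}\chi^2_{r-k}$ if $\kappa_n=o_p(n)$, and in particular if $r-k=1$.

(b) Let $\theta_1=(a_1,a_2)$, and let $f_1$ and $f_2$ be the densities of independent vectors with laws
$$N((a_1,a_2,a_1a_2)',I_3)\qquad\text{and}\qquad N((a_1,a_2^\ell/\ell,\theta_2)',I_3),$$
where $\ell$ is 2 or 3. Assumptions A1–A4 hold, and at the true value $\theta=0$ we have $G_n\xrightarrow{D}\chi^2_2$. If $\ell=2$, then $\kappa_n=O_p(n)$ and
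$$H_n\xrightarrow{D}\xi_1^2+\Big(\xi_2+\frac{\xi_1\xi_3}{\sqrt2\,\xi_4}\Big)^2,$$
where the $\xi_i$ are independent standard normal. If $\ell=3$, then $H_n\to\infty$ in probability.

The limit for $\ell=2$ has infinite mean, so $o_p(n)$ cannot be replaced by $O_p(n)$ in (a).

## 6. EXAMPLES

**Example 1 (Simultaneous Probit).** Let $Z$ have $p$ components, moments of all orders, and nonsingular $Q=EZZ'$. Let $Z_1$ consist of its first $p_1$ components. The model is
$$Y_2=\pi'Z+v,\qquad v\mid Z\sim N(0,\sigma^2),$$
$$\Pr(Y_1=1\mid Y_2,Z)=\Phi(\gamma Y_2+\beta'Z_1+\lambda v).$$
Here $\theta_1=(\pi',\sigma^2)'$ and $\theta_2=(\gamma,\beta',\lambda)'$. We assume that $\pi'Z$ is not a linear function of $Z_1$, and that there are $q=p-p_1-1\ge1$ overidentifying restrictions. Exogeneity means $\lambda=0$.

Put $T=(Z',Y_2)'$, and define $C=C(\pi)$ by $C'T=(Y_2,Z_1',v)'$. The probit index is $T'b$ with $b=C\theta_2$. Let $w=\varphi^2/[\Phi(1-\Phi)]$ and
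$$A=E[w(T'b)TT'],\qquad R=A-AC(C'AC)^{-1}C'A,\qquad K=\operatorname{diag}(I_p,0).$$
The kernel of $R$ is the column space of $C$. Hence $R$ has rank $q$, and its last row and column vanish. The chain rule gives
$$B_{22}=C'AC,\qquad B_{21}=-\lambda C'AK,\qquad F=\lambda^2R. \tag{6.1}$$

Assumption A1 holds because the derivatives of $\log\Phi$ grow polynomially. Assumption A2 follows from (6.1) and Lemma 1. Assumption A3 follows from Lemma 2(b), with $\phi$ made up of the first-stage score and the probit score for $b$. Also $\kappa_n=O_p(1)$. Given A4, both $G_n$ and $H_n$ therefore converge to $\chi^2_q$ uniformly on compact sets, including sets that contain $\lambda=0$.

The gradient test remains informative at $\lambda=0$. There, by (2.4), $G_n$ differs by $o_p(1)$ from the score statistic for adding the excluded instruments to the second-stage probit. It thus has the power of that test against contiguous alternatives.

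The comparison of most direct interest, however, is between the two estimates of $\gamma$:
$$H_n^\gamma=n(\tilde\gamma-\hat\gamma)^2/\hat V_\gamma.$$
Here $\hat V_\gamma$ is the first diagonal element of $V_2$. It is computed from (2.1) and (6.1) with $\hat\pi$, $\hat\lambda$ and *any* consistent positive definite estimates of $J$ and $A$. This includes the expected and outer-product estimates of each stage's information. A positive number divided by zero is read as $+\infty$.

Let $e_\gamma$ and $e_\lambda$ be the unit vectors selecting $\gamma$ and $\lambda$, and put
$$\Omega=\operatorname{diag}(\sigma^2Q^{-1},0),\qquad \psi=\Omega ACB_{22}^{-1}e_\gamma,\qquad \omega=e_\gamma'B_{22}^{-1}e_\lambda.$$

**THEOREM 4 (The Structural Coefficient Under Exogeneity):** In Example 1, let the true value be fixed with $\lambda=0$, and let $\hat\theta$ and $\tilde\theta$ satisfy A4.

(a) If $\psi'R\psi>0$, then
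$$H_n^\gamma\xrightarrow{D}\frac{(\psi'\eta-\omega\,\eta'\Omega\eta/\lambda^*)^2}{\psi'R\psi},$$
where $\eta\sim N(0,R)$ and $\lambda^*\sim N(0,e_\lambda'B_{22}^{-1}e_\lambda)$ are independent.

(b) Suppose $Z_1$ contains a constant. Suppose also either that the other components of $Z$ are jointly normal, or that $\gamma$ and the slopes in $\beta$ are zero. Then $H_n^\gamma\to\infty$ in probability.

(c) Let $Z=(1,U,U^2)'$ with $U$ uniform on $\{-1,0,1\}$. Let $Z_1=1$, $\pi'Z=U$, $\sigma=1$ and $w'(\beta)\ne0$. Then $\psi'R\psi>0$ for all small $\gamma\ne0$. For any fixed critical value, the limiting rejection probability tends to one as $\gamma\to0$.

Part (c) shows that the failure does not come from the convention on zero denominators. Nor does it come from weak instruments, since $\pi$ is fixed. The quadratic term in (a) is the analogue of the second-order bias of two-stage least squares (Nagar (1959)). It has order $|\hat\lambda|/n$, while the estimated standard error has order at most $\hat\lambda^2/\sqrt n$. When $\hat\lambda$ has order $n^{-1/2}$, the former is not negligible.

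**Example 2 (Two Outcomes).** Add to Example 1 a second probit outcome, conditionally independent of the first, with the same regressors and its own coefficients. Then
$$F=\lambda_1^2R_1+\lambda_2^2R_2,$$
where $R_1$ and $R_2$ have the same kernel. Assumptions A1–A3 hold as before. Under exogeneity, the test combines the two equations' scores with weights proportional to $(\hat\lambda_1,\hat\lambda_2)$. This direction remains random in the limit, so no rescaling removes the singularity. Given A4, Theorem 1 still yields $G_n\xrightarrow{D}\chi^2_q$.

## 7. CONCLUSION

Under our smoothness and moment assumptions, the rank condition for gradient tests can be replaced by vanishing to finite order, and that condition cannot simply be omitted. The equivalence with Hausman tests is more fragile: for the structural coefficient of the simultaneous probit model, it can fail completely under exogeneity. We have not treated covariance estimates based on observed Hessians, weak identification, or dependent data.

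## APPENDIX

The letter $c$ denotes positive constants that may change from line to line. We use the following consequence of the Courant–Fischer theorem.

(E) If $W$ is positive semidefinite and $P$ is nonsingular, the $j$-th eigenvalue of $PWP'$ lies between $\lambda_{\min}(PP')$ and $\lambda_{\max}(PP')$ times the $j$-th eigenvalue of $W$.

**PROOF OF LEMMA 1:** The vector with blocks
$$\frac{\partial\log f_1}{\partial\theta_1},\qquad \frac{\partial\log f_2}{\partial\theta_2},\qquad m-B_{12}B_{22}^{-1}\frac{\partial\log f_2}{\partial\theta_2}$$
is a smooth nonsingular linear transformation of $u$. The scores of the two factors are uncorrelated given $Z$, so its second moment matrix is $\operatorname{diag}(J,B_{22},F)$. Part (a) follows from (E).

The same transformation with estimated matrices takes $\bar u$ to $(0,0,g)$ and $\hat W$ to $\operatorname{diag}(\hat J,\hat B_{22},\hat F)$. Also $\bar s=(g',0)'$, and the upper left block of $\hat I^{-1}$ is $(\hat J+\hat F)^{-1}$. This gives the first equality in (2.4).

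For the second, omit hats and put $N=FJ^{-1}(J+F)=(J+F)J^{-1}F$. Then
$$N[F^+-(J+F)^{-1}]N=(I+FJ^{-1})N-FJ^{-1}N=N.$$
So the bracket is a generalized inverse of $N$, and $g$ lies in the range of $N$. Q.E.D.

**PROOF OF THEOREM 1:** It suffices to show that every subsequence has a further subsequence along which the conclusions hold. We pass to subsequences freely. Write $\theta_{nh}=\theta_n+h/\sqrt n$. All bounds are uniform for $h$ in any fixed ball.

*Step 1: A smooth orthogonal basis.* Let $r_0=\operatorname{rank}W(\theta^0)$. Order the components of $u$ so that the score comes first and $u_1,\dots,u_{r_0}$ are linearly independent at $\theta^0$.

Near $\theta^0$, the Schur complement of this block in $W$ has rank at most $r-r_0$. By (E) and A2, one of its principal minors of order $r-r_0$ is not flat at $\theta^0$. Call the corresponding components $u_{r_0+1},\dots,u_r$.

Let $\Delta_j(\theta)$ be the Gram determinant of $u_1,\dots,u_j$, with $\Delta_0=1$. Then $\Delta_r$ is not flat at $\theta^0$. Since $\Delta_r\le c\Delta_j$ near $\theta^0$, no $\Delta_j$ is flat there.

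Define $v_j(x,\theta)$ by replacing the last row of the determinant $\Delta_j$ with $(u_1,\dots,u_j)$. This is a linear combination of $u_1,\dots,u_j$ with smooth coefficients. The coefficient of $u_j$ is $\Delta_{j-1}$. Moreover $E_\theta v_ju_i=0$ for $i<j$, and $E_\theta v_ju_j=\Delta_j$. Hence the $v_j$ are orthogonal with mean zero, and
$$E_\theta v_j^2=D_j(\theta):=\Delta_{j-1}\Delta_j.$$
A product of nonzero formal power series is nonzero. Thus $D_j$ vanishes at $\theta^0$ to a finite order $\nu_j$, and $\nu_j=0$ for $j\le r_0$.

*Step 2: Rescaling.* Consider the Taylor polynomial of degree $\nu_j$ of $h\mapsto D_j(\theta_{nh})$ at $h=0$. Let $c_{nj}^2$ be its largest coefficient in absolute value. Some derivative of $D_j$ of order $\nu_j$ is nonzero at $\theta^0$, and so is bounded away from zero at $\theta_n$. Therefore
$$c_{nj}^2\ge c\,n^{-\nu_j/2}. \tag{A.1}$$
The Taylor remainder is $O(n^{-(\nu_j+1)/2})$. Along a subsequence, then,
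$$D_j(\theta_{nh})/c_{nj}^2\to d_j(h) \tag{A.2}$$
locally uniformly, where $d_j$ is a nonnegative polynomial that is not identically zero. For $j\le r_0$ we have $d_j=1$.

Put $e_{nj}(x,h)=v_j(x,\theta_{nh})/c_{nj}$ and $e_n=(e_{n1},\dots,e_{nr})'$. Let $L=2+\max\nu_j$ and $M=M_{L+1}$. Choose finitely many nodes $h_l$ and polynomials $\Lambda_l$ such that $P(h)=\sum_l\Lambda_l(h)P(h_l)$ for every polynomial $P$ of degree at most $L$. By (A.1), $e_n$ differs from its Taylor polynomial of degree $L$ in $h$ by $O(Mn^{-3/2})$. Hence
$$e_n(x,h)=\sum_l\Lambda_l(h)\,e_n(x,h_l)+O(M(x)n^{-3/2}). \tag{A.3}$$

*Step 3: Moments.* On the set $\{M\le n^{1/8}\}$, Taylor's theorem gives
$$\frac{f(x;\theta_n)}{f(x;\theta_{nh})}=1-\frac{s(x,\theta_{nh})'h}{\sqrt n}+O(n^{-3/4})=1+O(n^{-3/8}). \tag{A.4}$$
By A1, the integral of any power of $M$ against $\bar f$ over the complement decreases faster than every power of $n$. Since $|e_n|\le cn^LM$, the complement is negligible in each integral below.

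We claim that $E_{\theta_{nh}}|e_n(X,h)|^4\le c$. Under A3 this follows from (A.2). Suppose instead that $\theta_n-\theta^0=O(n^{-1/2})$. Let $i$ be the lowest order of a derivative of $v_j$ at $\theta^0$ that is not zero almost everywhere. It exists because $D_j$ is not flat. Squaring the leading Taylor term shows that $\nu_j=2i$. Thus $|v_j(x,\theta_{nh})|\le cMn^{-\nu_j/4}$ almost everywhere, and (A.1) gives $|e_{nj}|\le cM$. This proves the claim.

Apply the claim at the nodes, and then use (A.4) and (A.3). We obtain
$$E_{\theta_n}\sup_h|e_n|^4\le c,\qquad \int\sup_h|e_n|^2\,\sup_h|f(\cdot;\theta_{nh})-f(\cdot;\theta_n)|\,d\mu\to0. \tag{A.5}$$
Since $E_{\theta_{nh}}e_n(X,h)=0$, (A.4) also gives
$$\sqrt n\,E_{\theta_n}e_{nj}(X,h)=-E_{\theta_{nh}}[e_{nj}s']\,h+O(n^{-1/4}). \tag{A.6}$$
The first term on the right is bounded. By orthogonality, it is zero for $j>k$.

*Step 4: The limit process.* Let
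$$\xi_n(h)=n^{-1/2}\sum_t\,[e_n(X_t,h)-E_{\theta_n}e_n(X,h)].$$
By (A.5) and Lyapunov's theorem, its values at the nodes converge jointly, along a subsequence, to a centered normal vector. By (A.3), $\xi_n$ converges in law, uniformly on balls, to a Gaussian process $\xi(h)$ that is polynomial in $h$. By (A.2), (A.5) and (A.6),
$$\operatorname{Var}\xi(h)=\operatorname{diag}(d_1(h),\dots,d_r(h)). \tag{A.7}$$

For $j\le r_0$ we have $e_{nj}(x,h)-e_{nj}(x,0)=O(M/\sqrt n)$, so $\xi_j$ does not depend on $h$. Since (A.7) holds for every $h$, the entire process $(\xi_j(\cdot))_{j>r_0}$ is independent of $(\xi_1,\dots,\xi_{r_0})$.

Let $\Gamma_n(h)$ be the estimated second moment matrix of $e_n(\cdot,h)$ at $\theta_{nh}$, in either form. In the expected form, the second part of (A.5) lets us replace $f(\cdot;\theta_{nh})$ by $f(\cdot;\theta_n)$. In both forms, (A.3) then reduces $\Gamma_n$ to finitely many averages of independent variables with bounded variances. Hence
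$$\sup_h|\Gamma_n(h)-\operatorname{diag}(d_j(h))|\to0\quad\text{in probability}. \tag{A.8}$$

*Step 5: Inserting the estimator.* By A1, A4 and the mean value theorem,
$$h_n:=\sqrt n(\check\theta-\theta_n)=(\Psi E_{\theta^0}us')^{-1}\Psi\sqrt n\,\bar u(\theta_n)+o_p(1).$$
Each component of $u(\cdot,\theta_n)$ differs from a fixed linear combination of the $e_{nj}(\cdot,0)$, $j\le r_0$, by a centered variable whose variance tends to zero. So $h_n$ converges, jointly with $\xi_n$, to a linear function $h^*$ of $(\xi_1,\dots,\xi_{r_0})$.

The covariance of $h^*$ with the limiting score is the identity, so $h^*$ is nondegenerate normal. A nonzero polynomial vanishes on a Lebesgue null set. Therefore $d_j(h^*)>0$ almost surely for every $j$. By (A.2) and (A.8), with probability tending to one all $\Delta_j(\check\theta)$ are positive and $\Gamma_n(h_n)$ is nonsingular.

On the open set $\{\Delta_r>0\}$, each component of $u$ equals its projection on $u_1,\dots,u_r$ almost everywhere, because $\operatorname{rank}W\le r$. By continuity in $\theta$, one null set serves for all such $\theta$. On the event above, therefore,
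$$u(x,\check\theta)=P_ne_n(x,h_n)$$
off that null set, with $P_n$ of full column rank. Likewise $s$ is a nonsingular transformation of the first $k$ components of $e_n$. Thus $\hat W=P_n\Gamma_n(h_n)P_n'$, which proves (a).

Put $\zeta_n=n^{-1/2}\sum_te_n(X_t,h_n)$. By (A.6), $\zeta_n=O_p(1)$, and $\zeta_{nj}=\xi_{nj}(h_n)+o_p(1)$ for $j>k$. The first term of (2.3) is $\zeta_n'\Gamma_n(h_n)^{-1}\zeta_n$. The second is the same expression formed from the first $k$ components. Hence
$$S_n\xrightarrow{D}\sum_{j=k+1}^{r_0}\xi_j^2+\sum_{j=r_0+1}^{r}\frac{\xi_j(h^*)^2}{d_j(h^*)}.$$
The first sum is $\chi^2_{r_0-k}$. Conditionally on $(\xi_1,\dots,\xi_{r_0})$, the vector $h^*$ is fixed, and the second sum is $\chi^2_{r-r_0}$ by Step 4. This proves (b).

Uniformity follows because every sequence in a compact set has a convergent subsequence. Q.E.D.

**PROOF OF LEMMA 2:** (a) The function $\Pi$ is analytic and not identically zero on a connected set, so it is nowhere flat.

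For A3 we use the curve selection lemma (Łojasiewicz (1965)). It states that if a point is in the closure of a set defined by finitely many real-analytic equations and strict inequalities, then some real-analytic arc starts at that point and lies in the set for all small $t>0$.

If A3 fails, the set
$$\{(\theta,a,\epsilon):\ |a|^2=1,\ \epsilon>0,\ [E_\theta(a'u)^2]^2<\epsilon E_\theta(a'u)^4\}$$
has a point with $\epsilon=0$ and $\theta\in\Theta$ in its closure. Take such an arc, and put $v(x,t)=a(t)'u(x,\theta(t))$.

The function $E_{\theta(t)}v^4$ is analytic and is positive for small $t>0$, so it is not flat at zero. Hence some $t$-derivative of $v$ at zero is not zero almost everywhere. Let $i$ be the lowest such order. By A1 and dominated convergence, the second and fourth moments of $v/t^i$ have finite positive limits. The kurtosis of $v$ is therefore bounded as $t\to0$. But it exceeds $1/\epsilon(t)\to\infty$, a contradiction.

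(b) On a compact set, $E_\theta(a'\phi)^4\le c|a|^4\le c\,[E_\theta(a'\phi)^2]^2$. On a finite sample space, take $\phi$ to be the vector of cell indicators. Q.E.D.

**PROOF OF THEOREM 2:** Choose real numbers $z_0,\dots,z_{q+1}$ that are linearly independent over the rationals. Let $p(\vartheta)$ be the probability vector with $p_y(\vartheta)\propto e^{\vartheta z_y}$. The space
$$\mathcal N=\Big\{a\in\mathbb R^{q+2}:\ \sum_y a_y=0,\ \sum_y z_ya_y=0\Big\}$$
has dimension $q$. Let
$$\mathcal T=\{j/n:\ n\ge8,\ j\in\mathbb Z,\ 0<|j|\le n^{2/3}\}.$$
Since $|j/n|\le n^{-1/3}$, this set accumulates only at zero.

For $\tau\in\mathcal T$, let $\mathcal F_\tau$ be the finite set of frequency vectors $\hat p$, from samples of size at most $|\tau|^{-3}$, with two properties:

- the equation $z'p(\vartheta)=z'\hat p$ has a solution $\vartheta(\hat p)\in(-1,1)$;
- the residual $\hat p-p(\vartheta(\hat p))$, which lies in $\mathcal N$, is nonzero.

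By rational independence, distinct vectors $\hat p$ have distinct $\vartheta(\hat p)$. The set $\mathcal N\setminus\{0\}$ is open in $\mathcal N$ and connected. So there is a smooth curve $P_\tau:[-1,1]\to\mathcal N\setminus\{0\}$ with
$$P_\tau(\vartheta(\hat p))=\hat p-p(\vartheta(\hat p))\qquad\text{for all }\hat p\in\mathcal F_\tau.$$

Choose smooth functions $\rho_\tau$, with disjoint compact supports that avoid zero, such that $\rho_\tau(\tau)=0$ and $\rho_\tau'(\tau)=1$. On $\Theta=(-1,1)^2$ put
$$a(\theta)=\sum_{\tau\in\mathcal T}\epsilon_\tau\,\rho_\tau(\theta_1)P_\tau(\theta_2).$$
Enumerate $\mathcal T$, and take $\epsilon_\tau>0$ so small that the $i$-th term has $C^i$ norm at most $2^{-i}\epsilon_0$. Then $a$ is smooth, and $p(\theta_2)+a(\theta)$ is a positive probability vector when $\epsilon_0$ is small.

Every closed set is the zero set of a smooth function. We may therefore choose a smooth $b(\theta_1)$ with $|b|<1/2$ whose derivative vanishes exactly on $\mathcal T\cup\{0\}$.

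The model consists of three independent variables. The first stage observes $Y_2=\pm1$ with mean $\theta_1$. The second observes $Y_1=(U,D)$, where $U$ has probabilities $p(\theta_2)+a(\theta)$ and $D=\pm1$ has mean $b(\theta_1)$.

(a) We have $J=1/(1-\theta_1^2)$. Also $B_{22}>0$, because $Ez_U=z'p(\theta_2)$ has positive derivative. So A1 holds, and A3 follows from Lemma 2(b).

If $\theta_1\notin\mathcal T\cup\{0\}$, then $F\ge b'^2/(1-b^2)>0$. If $\theta_1=0$, then $m=0$ and so $F=0$. If $\theta_1=\tau\in\mathcal T$, then $a(\tau,\cdot)\equiv0$ and
$$m=\epsilon_\tau P_\tau(\theta_2)_U/p_U(\theta_2).$$
This is uncorrelated with the score for $\theta_2$, because $P_\tau\in\mathcal N$. Hence $F=\epsilon_\tau^2\sum_yP_{\tau,y}^2/p_y>0$.

(b) Let the true $\theta_1$ be zero. With probability tending to one, $\hat\theta_1=\bar Y_2$ equals some $\tau\in\mathcal T$ with $n\le|\tau|^{-3}$. The second stage then fits the exponential family $p(\cdot)$ to the frequencies $\hat p$ of $U$. So $\hat\theta_2=\vartheta(\hat p)$, and A4 holds.

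Pearson's statistic
$$X^2=n\sum_y\frac{[\hat p_y-p_y(\hat\theta_2)]^2}{p_y(\hat\theta_2)}$$
has $q+2$ cells and one fitted parameter, so it converges to $\chi^2_q$. In particular, $\hat p\in\mathcal F_\tau$ with probability tending to one. On that event $g=\epsilon_\tau X^2/n$ and $\hat F=\epsilon_\tau^2X^2/n$. By (2.4),
$$G_n=X^2\,\hat J/(\hat J+\hat F).$$
Since $\hat F=F(\hat\theta)\to0$ in probability, the claim holds for the expected form.

The ratios of observed to fitted cell probabilities tend to one. So the outer-product matrix lies between $1-o_p(1)$ and $1+o_p(1)$ times the expected one. It therefore has the same rank and gives the same limit. Q.E.D.

**PROOF OF THEOREM 3:** (a) We have
$$0=\bar s(\tilde\theta)=(g',0)'-\bar I(\tilde\theta-\hat\theta),$$
where $\bar I$ is minus the Hessian of the average log-likelihood, averaged over the segment joining the two estimates. By A1 and $\sqrt n$-consistency, both $\bar I$ and $\hat I$ equal $E_{\theta_n}ss'+O_p(n^{-1/2})$. Hence
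$$\tilde\theta_1-\hat\theta_1=\delta^0+|g|\,O_p(n^{-1/2}),\qquad \delta^0=(\hat J+\hat F)^{-1}g.$$

Put $\hat N=\hat F+\hat F\hat J^{-1}\hat F$, so that $\hat V_1=(\hat J+\hat F)^{-1}\hat N(\hat J+\hat F)^{-1}$. By Theorem 1(a) and Lemma 1(b), $n\,\delta^{0\prime}\hat V_1^+\delta^0=G_n$ with probability tending to one.

Also $\hat F\le\hat N\le c\hat F$ with probability tending to one. By (E), $\|\hat V_1^+\|$ is then at most $c$ divided by the smallest nonzero eigenvalue of $\hat F$. Moreover $n|g|^2\le c\,\lambda_{\max}(\hat F)\,G_n$. The triangle inequality for the seminorm defined by $\hat V_1^+$ now gives
$$|H_n^{1/2}-G_n^{1/2}|\le\|\hat V_1^+\|^{1/2}|g|\,O_p(1)\le(\kappa_nG_n/n)^{1/2}O_p(1).$$
Finally, $G_n=O_p(1)$ by Theorem 1.

(b) Assumption A1 is immediate. The moments are polynomials, so Lemma 2(a) gives A2 and A3.

Let $\bar y_1,\dots,\bar y_5$ be the sample means with expectations $a_1,\ a_2,\ a_1a_2,\ a_1,\ a_2^\ell/\ell$. Each estimator of $(a_1,a_2)$ minimizes a sum of squares that contains $(\bar y_1-a_1)^2+(\bar y_2-a_2)^2$ and is $O_p(1/n)$ at the true value. So both are $\sqrt n$-consistent, and A4 holds. Since $F=\operatorname{diag}(1,a_2^{2\ell-2})$, Theorem 1 gives $G_n\xrightarrow{D}\chi^2_2$.

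At $\theta=0$ the variables $N_i=\sqrt n\,\bar y_i$ are independent standard normal. The first-order conditions give
$$\hat a_1=\bar y_1+O_p(n^{-1}),\qquad \tilde a_1=\tfrac12(\bar y_1+\bar y_4)+O_p(n^{-1}),$$
$$\hat a_2=\bar y_2+\hat a_1\bar y_3+O_p(n^{-3/2}),\qquad \tilde a_2=\bar y_2+\tilde a_1\bar y_3+\tilde a_2^{\ell-1}\bar y_5+O_p(n^{-3/2}).$$
Put $\delta_i=\tilde a_i-\hat a_i$ and $\xi_1=(N_4-N_1)/\sqrt2$. Then
$$\sqrt n\,\delta_1=\xi_1/\sqrt2+o_p(1),\qquad n\delta_2=\xi_1N_3/\sqrt2+1_{\{\ell=2\}}N_2N_5+o_p(1).$$
Now $\hat V_1^{-1}=\hat J+\hat J\hat F^{-1}\hat J$ and $\hat J=I_2+O_p(1/n)$. Therefore
$$H_n=2n\delta_1^2+n^{\ell-2}\,\frac{[n\delta_2+o_p(1)]^2}{[N_2+o_p(1)]^{2\ell-2}}+o_p(1).$$
Both limits follow. For $\ell=2$ we also have $\kappa_n/n\xrightarrow{D}N_2^{-2}$. Q.E.D.

**PROOF OF THEOREM 4:** Let $\eta_n(b)$ be the gradient of the average probit log-likelihood with index $T'b$. Put $\hat C=C(\hat\pi)$, $\hat b=\hat C\hat\theta_2$ and $\hat\eta=\eta_n(\hat b)$. Define $\tilde C$, $\tilde b$ and $\tilde\eta$ likewise. Let
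$$\tilde\Omega=\operatorname{diag}\Big(\tilde\sigma^2\big(n^{-1}\textstyle\sum_t Z_tZ_t'\big)^{-1},\,0\Big),\qquad \Delta=((\tilde\pi-\hat\pi)',0)'.$$
The first-order conditions for $\hat\theta_2$, $\tilde\theta_2$ and $\tilde\pi$ are
$$\hat C'\hat\eta=0,\qquad \tilde C'\tilde\eta=0,\qquad \Delta=-\tilde\lambda\tilde\Omega\tilde\eta.$$
By the definition of $C$,
$$\tilde C=\hat C-\Delta e_\lambda',\qquad \tilde b-\hat b=\hat C(\tilde\theta_2-\hat\theta_2)-\tilde\lambda\Delta.$$
Also $\tilde\eta-\hat\eta=-\bar A(\tilde b-\hat b)$, where the averaged negative Hessian $\bar A$ tends to $A$ in probability. Substituting into $\hat C'(\tilde\eta-\hat\eta)=e_\lambda\Delta'\tilde\eta$ gives the exact identity
$$\hat C'\bar A\hat C\,(\tilde\theta_2-\hat\theta_2)=-\tilde\lambda^2\,\hat C'\bar A\tilde\Omega\tilde\eta+\tilde\lambda\,(\tilde\eta'\tilde\Omega\tilde\eta)\,e_\lambda. \tag{A.9}$$

At the true $b$, let $\zeta=\sqrt n\,\eta_n(b)$, which converges to $N(0,A)$. Since $B_{21}=0$ at $\lambda=0$, both estimators of $\theta_2$ have normalized error $B_{22}^{-1}C'\zeta+o_p(1)$. It follows that
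$$\sqrt n\,\tilde\eta=(I-ACB_{22}^{-1}C')\zeta+o_p(1).$$
The two leading terms are uncorrelated. Thus $\sqrt n(\hat\lambda,\tilde\lambda,\tilde\eta)$ converges in law to $(\lambda^*,\lambda^*,\eta)$, with $\lambda^*$ and $\eta$ as stated.

By (6.1) and the identity $V_1=J^{-1}F(J+F)^{-1}$, we have $\hat V_\gamma=\hat\lambda^4[\psi'R\psi+o_p(1)]$. Together with (A.9), this gives
$$\big(n^{3/2}(\tilde\gamma-\hat\gamma),\ n^2\hat V_\gamma\big)\xrightarrow{D}\big(-\lambda^{*2}\psi'\eta+\omega\lambda^*\eta'\Omega\eta,\ \ \lambda^{*4}\psi'R\psi\big). \tag{A.10}$$
This proves (a).

The vector $\eta$ is almost surely nonzero and has last component zero, so $\eta'\Omega\eta>0$. By (A.10), $H_n^\gamma\to\infty$ in probability whenever $\psi'R\psi=0$ and $\omega\ne0$.

To check these conditions, write $w$ for $w(T'b)$ and put $a=T'CB_{22}^{-1}e_\gamma$. This is the linear combination of $(Y_2,Z_1,v)$ determined by
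$$E[waY_2]=1,\qquad E[waZ_1]=0,\qquad E[wav]=0.$$
The variable $T'\psi$ is $\sigma^2$ times the projection of $wa$ on $Z$. Since the kernel of $R$ is the column space of $C$, we have $\psi'R\psi=0$ if and only if
$$E[wa\varepsilon]=0\ \text{ for every linear function }\varepsilon\text{ of }Z\text{ orthogonal to }Z_1\text{ and }\pi'Z. \tag{A.11}$$

(b) In the normal case, such an $\varepsilon$ has mean zero and is independent of $(Z_1,\pi'Z,v)$, of which $wa$ is a function. In the case of zero slopes, $w$ is constant and $\varepsilon$ is orthogonal to $a$. So (A.11) holds in both cases.

Let $v^\perp$ be the residual from projecting $v$ on $(Y_2,Z_1)$. In the normal case it has mean zero and is independent of $(Y_2,Z_1)$, of which $w$ is a function. In the other case $w$ is constant. Either way,
$$E[wv^\perp Y_2]=0,\qquad E[wv^\perp Z_1]=0,\qquad E[wv^\perp v]>0.$$
Hence $T'CB_{22}^{-1}e_\lambda$ is a positive multiple of $v^\perp$. Its coefficient on $Y_2$, in the basis $(Y_2,Z_1,v)$, is $\omega$. That coefficient is negative, because $E[vZ_1]=0$ and $E[vY_2]=\sigma^2$. This proves (b).

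(c) Here $\varepsilon$ is a multiple of $U^2-2/3$, which is orthogonal to $1$, $U$ and $v$. At $\gamma=0$ we have $a=3U/[2w(\beta)]$. The derivative of $a$ in $\gamma$ is a linear combination of $1$, $U$ and $v$. Therefore
$$\frac{d}{d\gamma}E[wa\,(U^2-\tfrac23)]\Big|_{\gamma=0}=\frac{3w'(\beta)}{2w(\beta)}E[U^2(U^2-\tfrac23)]=\frac{w'(\beta)}{3w(\beta)}\ne0.$$
So (A.11) fails for small $\gamma\ne0$, and (a) applies.

As $\gamma\to0$, all the matrices converge to their values at $\gamma=0$. There $\psi'R\psi=0$ and $\omega<0$, by the proof of (b). The limit law in (a) therefore tends to infinity in probability. Q.E.D.

## FOOTNOTES

1. The proofs of Theorem 1 and Lemma 2 use these two conditions only to ensure that $E_\theta ss'$ is nonsingular. They do not use the factorization of $f$.

2. All statistics are defined here in full, and no theorem of Vuong (1984) is used in the proofs. Versions that are asymptotically equivalent under the rank condition need not remain so without it. Our results concern the versions stated.
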